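# Exact and dimension-free norms for infinitely-wide neural networks and multivariate splines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinitely wide one-hidden-layer networks on a Euclidean ball, with activation $u_+^\alpha$ and uniformly distributed directions and biases. For integer $\alpha$, their function space is known to be a Sobolev space, with equivalence constants whose growth in the dimension $d$ was not quantified. We prove that, for every real $\alpha>-1/2$, the network norm is equivalent to the Sobolev (Matérn) norm at length scale $\sqrt d$, with explicit constants that do not depend on $d$. For integer $\alpha$, we also give an exact formula for the norm in every dimension. As an application, the largest leverage score of a neuron is at most of order $\sqrt d$ times the degrees of freedom, at every regularization level. For integer $\alpha$, this order is attained.

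## 1 Introduction

When the input weights of a one-hidden-layer network are drawn at random and its output weights are penalized by a squared $\ell_2$-norm, the network becomes a kernel method as its width grows [1, 2]. The functions it favors are those with a small norm in the corresponding reproducing kernel Hilbert space (RKHS). It is therefore useful to know this norm precisely, especially in high dimension.

We work on the closed unit ball $\mathbb B\subset\mathbb R^d$ with the kernel of Le Roux and Bengio [3] and Bach [4],
$$k_d(x,y)=\mathbb E\big[(w^\top x+b)_+^\alpha\,(w^\top y+b)_+^\alpha\big],\qquad (w,b)\text{ uniform on }\mathbb S^{d-1}\times[-1,1].$$
Let $\Omega_d$ be its RKHS norm, and let $\rho$ be the uniform distribution on $\mathbb B$. For $\alpha\in\mathbb N$, Bach expresses $k_d$ as a spline kernel plus a polynomial, and proves [4, Prop. 4] that
$$\frac{1}{\sqrt2\,\underline c\,\overline c}\,\Omega^{\rm eq}(f)\le\Omega_d(f)\le2\sqrt2\,\underline c\,\overline c\;\Omega^{\rm eq}(f),\qquad \Omega^{\rm eq}(f)^2=S_0(f)^2+\underline c^2\|f\|_\rho^2.\tag{1}$$
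Here $\|\cdot\|_\rho$ is the norm of $L_2(\rho)$, and $S_0$ is the spline seminorm of order $s=\alpha+\frac{d+1}2$. The constants satisfy $\|f\|_\rho\le\overline c\,\Omega_d(f)$ for all $f$, and $\Omega_d(p)\le\underline c\,\|p\|_\rho$ for polynomials $p$ of degree at most $\alpha$. No upper bound on $\underline c$ is given in [4]. An exact expression for the norm is obtained there only for $d=1$, and leverage scores are computed only for $d=1$ and $\alpha=0$.

Liu, Mao and Xu [5] later identified the same Sobolev space on general domains, for weights uniform on $\mathbb S^d$. He and Tian [6] treated weights on a cylinder and $L_p$ densities. Both works consider integer $\alpha$ and allow the equivalence constants to depend on $d$. On the whole of $\mathbb R^d$, exact identities follow from the Radon transform [6, Theorem 2.1], and fractional activations are covered in [7]. On the ball, the order of the eigenvalues for $\alpha=1$ is given in [8]. On spheres, the spaces of several neural kernels are identified in fixed dimension in [9].

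Our contributions are the following.

- For all real $\alpha>-1/2$, we show that $\Omega_d$ is equivalent to a standard Sobolev norm, with **explicit constants independent of $d$** (Proposition 4).
- For $\alpha\in\mathbb N$, we give an **exact formula for $\Omega_d(f)$ in every dimension**. It uses only derivatives of $f$ in the ball, of half-integer order when $d$ is even, and involves no minimization (Proposition 5).
- We compute the smallest admissible $\underline c$, which has order $d^\alpha$. The ratio of the two constants in Eq. (1) thus has order at least $d^{2\alpha}$, and we show that the optimal ratio for $\Omega^{\rm eq}$ has order $d^\alpha$ (Proposition 7).
- We bound the leverage scores for all $d$, $\alpha$ and regularization parameters, and find their exact asymptotics for $\alpha\in\mathbb N$ (Proposition 8).

## 2 From kernels on the interval to kernels on the ball

Throughout, $\alpha>-1/2$, $\beta=\alpha+1$, $s=\alpha+\frac{d+1}{2}$, and $u_+^\alpha=u^\alpha1_{u>0}$. Unit radius is no restriction: on the ball of radius $R$, with $b$ uniform on $[-R,R]$, the norm of $f$ is $R^{-\alpha}\Omega_d(f(R\,\cdot))$. An RKHS norm is set to $+\infty$ outside its space. For $\alpha\in\mathbb N$, $\Pi_\alpha$ denotes the polynomials of degree at most $\alpha$, in one or in $d$ variables.

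We use two standard facts [10]. For a kernel given by a feature map, the norm of $f$ is the least norm of a coefficient vector representing $f$. For a kernel restricted to a subset, it is the least norm of an extension of $f$.

**Averaging over directions.** Let $\kappa$ be a continuous positive-definite kernel on $[-1,1]$ with $\kappa(-t,-t')=\kappa(t,t')$. Denote its RKHS by $\mathcal H$ and its norm by $N$; even and odd functions are orthogonal in $\mathcal H$. Set
$$\kappa_d(x,y)=\mathbb E_w\,\kappa(w^\top x,w^\top y).$$
This is Matheron's turning-bands construction [11], also called slicing [12], and it maps $k_1$ to $k_d$ [4]. The feature map $x\mapsto(\kappa(\cdot,w^\top x))_w$ shows that the norm associated with $\kappa_d$ is
$$N_d(f)^2=\min\big\{\mathbb E_wN(g_w)^2:\ g\in L_2(\mathbb S^{d-1};\mathcal H),\ \mathcal Ag=f\big\},\qquad\mathcal Ag(x)=\mathbb E_w\,g_w(w^\top x).\tag{2}$$

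**Spherical harmonics.** Let $Y$ run through a basis of real spherical harmonics, orthonormal for the uniform distribution, and let $\ell$ be the degree of $Y$. For $d=1$, the basis consists of $1$ and $w$. Put
$$f_Y(r)=\mathbb E_w[f(rw)Y(w)],\qquad g_Y=\mathbb E_w[Y(w)g_w].$$
By the Funk–Hecke formula [13], $(\mathcal Ag)_Y=A_\ell\,g_Y$, where
$$A_\ell\,g(r)=\mathbb E_w[g(rw_1)Z_\ell(w_1)]$$
and $Z_\ell$ is the zonal polynomial of degree $\ell$ with $Z_\ell(1)=1$. Parseval's identity turns Eq. (2) into
$$N_d(f)^2=\sum_Y\min\{N(g)^2:\ A_\ell\,g=f_Y\}\qquad\text{for all continuous }f.\tag{3}$$
The operator $A_\ell$ annihilates polynomials of degree less than $\ell$, and functions whose parity is opposite to that of $\ell$. On the other monomials, it is given by the classical formula (see, e.g., [14])
$$A_\ell\,t^{\ell+2n}=\frac{\Gamma(d/2)\,(\ell+2n)!}{2^{\ell+2n}\,n!\,\Gamma(n+\ell+d/2)}\,r^{\ell+2n}.\tag{4}$$

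**Proposition 1 (Averaging preserves optimal constants).** *Let $N$ and $N'$ be the norms of two kernels as above, and let $C>0$ and $d\ge1$. Then $N_d\le CN'_d$ if and only if $N\le CN'$.*

**Proof.** The "if" part follows from Eq. (2).

For the converse, let $g$ be continuous with the parity of $\ell\in\{0,1\}$, and write $\tilde g(t)=t^\ell g(t)$. Then $r^\ell A_\ell\,g(r)=\mathbb E\,\tilde g(rw_1)$. This equals $\tilde g(r)$ if $d=1$, and is otherwise a positive multiple of $r^{2-d}\int_0^r\tilde g(t)(r^2-t^2)^{(d-3)/2}dt$. By uniqueness for Abel's integral equation, $A_\ell\,g$ determines $g$.

Take $Y$ of degree $\ell$ and $f(x)=\mathbb E_w[Y(w)g(w^\top x)]$. Eq. (3) gives $N_d(f)=N(g)$ and $N'_d(f)=N'(g)$. Thus $N\le CN'$ on even functions and on odd functions, and hence on all functions by orthogonality. ∎

**Sobolev norms and Matérn kernels.** Write $\hat F(\omega)=\int F(x)e^{-i\omega^\top x}dx$. For $\varepsilon\ge0$, define
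$$S_\varepsilon(f)^2=\inf_{\substack{F\in H^s(\mathbb R^d)\\F|_{\mathbb B}=f}}\frac a{(2\pi)^d}\int(\varepsilon+\|\omega\|_2^2)^s|\hat F(\omega)|^2d\omega,\qquad a=\frac{{\rm vol}(\mathbb S^{d-1})}{(2\pi)^{d-1}\Gamma(\beta)^2}.$$
For $\alpha\in\mathbb N$, $a$ is the constant $1/b_d^{(\alpha)}$ of [4], and $S_0$ is the seminorm in Eq. (1).

For $\varepsilon>0$, $S_\varepsilon$ is the RKHS norm on $\mathbb B$ of a Matérn kernel with smoothness $\alpha+\frac12$ and length scale $\varepsilon^{-1/2}$. In polar coordinates, this kernel is
$$\frac1{a(2\pi)^d}\int_{\mathbb R^d}\frac{e^{i\omega^\top(x-y)}}{(\varepsilon+\|\omega\|_2^2)^s}d\omega=\frac{\Gamma(\beta)^2}{4\pi}\,\mathbb E_w\int_{\mathbb R}\frac{e^{i\tau w^\top(x-y)}}{V_\varepsilon(\tau)}d\tau,\qquad V_\varepsilon(\tau)=|\tau|^{2\beta}\Big(1+\frac\varepsilon{\tau^2}\Big)^s.\tag{5}$$
Hence $S_\varepsilon$ is obtained through Eq. (2) from the one-dimensional norm
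$$T_\varepsilon(g)^2=\frac2{\Gamma(\beta)^2}\inf_{G|_{[-1,1]}=g}\frac1{2\pi}\int V_\varepsilon(\tau)|\hat G(\tau)|^2d\tau,$$
where $G$ ranges over $H^\beta(\mathbb R)$. The norm $T_\varepsilon$ still depends on $d$, through $s$.

## 3 Norms on the interval $[-1,1]$

Let $Ih(t)=\frac1{\Gamma(\beta)}\int_{-1}^t(t-b)^\alpha h(b)\,db$. Separating the neurons with $w=1$ from those with $w=-1$ gives
$$\Omega_1(g)^2=\frac4{\Gamma(\beta)^2}\min\big\{\|h_+\|^2+\|h_-\|^2:\ g(t)=Ih_+(t)+Ih_-(-t)\big\},\tag{6}$$
with norms in $L_2(-1,1)$ for the Lebesgue measure.

### 3.1 Closed-form formula

We first identify the boundary form that is left implicit in [4, Prop. 2]. Let $P_j$ be the Legendre polynomials, with $P_j(1)=1$.

**Proposition 2 (Exact norm for $d=1$).** *For $\alpha\in\mathbb N$, the RKHS is $H^{\alpha+1}(-1,1)$, and*
$$\alpha!^2\,\Omega_1(g)^2=2\int_{-1}^1g^{(\alpha+1)}(t)^2dt+\sum_{j=0}^\alpha(2j+1)\,\theta_j(g)^2,\qquad\theta_j(g)=\sum_{t=\pm1}\sum_{i=0}^j(-1)^iP_j^{(i)}(t)\,g^{(\alpha-i)}(t).$$

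**Proof.** In Eq. (6), we write $g=g_++g_-$ with $g_\pm\in H^{\alpha+1}$, where the derivatives of $g_\pm$ of order at most $\alpha$ vanish at $\mp1$. The difference $\delta=g_+-g_-$ is constrained only by $\delta^{(i)}(\pm1)=\pm g^{(i)}(\pm1)$ for $i\le\alpha$. By the parallelogram law, the cost is
$$\frac2{\alpha!^2}\big(\|g^{(\alpha+1)}\|^2+\|\delta^{(\alpha+1)}\|^2\big).$$
Integration by parts gives $\int\delta^{(\alpha+1)}P_j=\theta_j(g)$ for $j\le\alpha$. Bessel's inequality then yields $\|\delta^{(\alpha+1)}\|^2\ge\sum_{j\le\alpha}\frac{2j+1}2\theta_j(g)^2$. Equality holds when $\delta$ is the Hermite interpolant of degree at most $2\alpha+1$. ∎

For $\alpha=1$, the boundary terms are $[g'(1)+g'(-1)]^2+3[g(1)+g(-1)-g'(1)+g'(-1)]^2$. (The factor $3$ is printed as $3/2$ in [4].)

Since $\Omega_1$ is a norm, the forms $\theta_0,\dots,\theta_\alpha$ are linearly independent on $\Pi_\alpha$. Therefore
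$$\min_{p\in\Pi_\alpha}\Omega_1(g-p)^2=\frac2{\alpha!^2}\|g^{(\alpha+1)}\|^2.\tag{7}$$

### 3.2 Comparison with sliced Matérn norms

The following bound is proved in Appendix A.

**Proposition 3 (Uniform comparison on the interval).** *For all real $\alpha>-1/2$ and all $d\ge1$,*
$$\frac{\Omega_1}{2(\alpha+3)^{\alpha+1}}\le T_{\beta/s}\le23\,(20\alpha+60)^{\alpha+1}\,\Omega_1.$$

With $\varepsilon=\beta/s$, the weight $V_\varepsilon$ is comparable to $(1+\tau^2)^\beta$ away from $\tau=0$, uniformly in $d$. It is very large near $0$, but a function on a bounded interval can be extended without using low frequencies.

## 4 Norms on the ball $\mathbb B$ ($d\ge1$)

### 4.1 Dimension-free equivalence

We can now state our first main result.

**Proposition 4 (Dimension-free equivalence).** *Let $\alpha>-1/2$ be real, let $d\ge1$, and let $S=S_\varepsilon$ with $\varepsilon=\frac{2\alpha+2}{d+1+2\alpha}$. The RKHS of $k_d$ is $H^s(\mathbb B)$, and for all $f$ in this space,*
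$$\frac{\Omega_d(f)}{2(\alpha+3)^{\alpha+1}}\ \le\ S(f)\ \le\ 23\,(20\alpha+60)^{\alpha+1}\,\Omega_d(f).$$

**Proof.** We have $\varepsilon=\beta/s$. Apply Proposition 1 to the two inequalities of Proposition 3, using Eq. (5). ∎

For example, step activations give, up to absolute constants, the norm of the Laplace kernel $\exp(-\sqrt{2/(d+1)}\,\|x-y\|_2)$. Since both norms restrict by minimal extension, the same inequalities hold on every subset of $\mathbb B$.

**The length scale is forced.** Equivalent RKHS norms have comparable kernel diagonals. We have $k_d(0,0)=\frac1{2(2\alpha+1)}$. The diagonal of the kernel in Eq. (5) is
$$\frac{\Gamma(\beta)^2}{4\pi}\,\frac{\Gamma(d/2)\Gamma(\alpha+1/2)}{\Gamma(s)}\,\varepsilon^{-\alpha-1/2},$$
which has order $(\varepsilon d)^{-\alpha-1/2}$. So $S_\varepsilon$ can be equivalent to $\Omega_d$ uniformly in $d$ only if $\varepsilon$ has order $1/d$.

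### 4.2 Closed-form formula

Let $\alpha\in\mathbb N$. Denote by $D^\nu$ the Riemann–Liouville derivative in the variable $z=r^2$, in the sense of distributions on $(0,1)$. That is, for integer $n$,
$$D^n=\frac{d^n}{dz^n},\qquad D^{n-1/2}\phi(z)=\frac{d^n}{dz^n}\int_0^z\frac{\phi(y)\,dy}{\sqrt{\pi(z-y)}}.$$
For $Y$ of degree $\ell$, set $m=\min\{\ell,\alpha+1\}$ and
$$u_Y(r)=U_\ell f_Y(r):=\frac{2^m\sqrt\pi}{\Gamma(d/2)}\;r^{m+1-\ell}\,D^{m+\frac{d-1}2}\big[r^{\ell+d-2}f_Y(r)\big].$$
Our second main result is proved in Appendix B.

**Proposition 5 (Exact norm for $d\ge1$).** *Let $\alpha\in\mathbb N$. For every $f$ in the RKHS,*
$$\frac{\alpha!^2}4\,\Omega_d(f)^2=\sum_Y\int_0^1u_Y^{(\alpha+1-m)}(r)^2dr+\sum_{Y:\,\ell\le\alpha}\ \sum_{\substack{0\le j\le\alpha-\ell\\\alpha-\ell-j\text{ even}}}(2j+1)\bigg[\sum_{i=0}^j\frac{(-1)^i(j+i)!}{2^i\,i!\,(j-i)!}\,u_Y^{(\alpha-\ell-i)}(1)\bigg]^2.\tag{8}$$
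*A function $f\in C^\alpha(\mathbb B)$ belongs to the RKHS if and only if the even extension of each $u_Y$ lies in $H^{\alpha+1-m}(-1,1)$ and the first sum is finite.*

There are exactly $\dim\Pi_\alpha$ boundary terms. For $\alpha=0$ and $d=3$, writing $\bar f$ for the spherical mean of $f$, the formula reads
$$\tfrac14\Omega_3(f)^2=\big[(r\bar f)'(1)\big]^2+\int_0^1\big[(r\bar f)''\big]^2dr+\sum_{Y:\,\ell\ge1}\int_0^1\Big[r^{1-\ell}\big(r^{-1}(r^{\ell+1}f_Y)'\big)'\Big]^2dr.$$
The harmonic-by-harmonic study of the kernel $\|x-y\|_2$ goes back to McKean's work on Lévy's Brownian motion [15]. Our proof combines this idea with the classical formula for the distance to a span of monomials, familiar from Müntz's theorem [16].

## 5 Consequences for multivariate splines

In this section, $\alpha\in\mathbb N$. The two propositions are proved in Appendix C.

### 5.1 The spline seminorm

The theory of conditionally positive kernels [17, Chapter 10] suggests that $\Omega_d^2$ is the squared spline seminorm plus a form of finite rank. Eq. (8) makes both parts explicit.

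**Proposition 6 (Spline part of the norm).** *For $f\in H^s(\mathbb B)$,*
$$S_0(f)^2=\min_{p\in\Pi_\alpha}\Omega_d(f-p)^2=\frac4{\alpha!^2}\sum_Y\int_0^1u_Y^{(\alpha+1-m)}(r)^2dr.$$

It follows that, for every $\delta>0$, there is $C=C(\delta,d,\alpha)$ such that
$$S_0(f)^2\le\Omega_d(f)^2\le(1+\delta)S_0(f)^2+C\|f\|_\rho^2.\tag{9}$$
Indeed, if the upper bound failed for every $C$, there would be a sequence with $\Omega_d(f_n)=1$, $\|f_n\|_\rho\to0$ and $S_0(f_n)^2\le(1+\delta)^{-1}$. Such a sequence tends weakly to zero in the RKHS. The bounded finite-rank form $\Omega_d^2-S_0^2$ would then tend to zero along it, a contradiction.

### 5.2 Optimal constants in Eq. (1)

We now take $\underline c$ to be the smallest admissible constant. Let $C_n^{d/2}$ be the Gegenbauer polynomials, and put $e_n=\sqrt{1+2n/d}\;C_n^{d/2}$.

**Proposition 7 (Sharp comparison with $\Omega^{\rm eq}$).**

*(a) The number $\underline c^2$ is the largest eigenvalue of the $(\alpha+1)\times(\alpha+1)$ matrix with entries $\alpha!^{-2}\sum_{j=0}^\alpha(2j+1)\theta_j(e_n)\theta_j(e_{n'})$, for $0\le n,n'\le\alpha$. In particular, $\underline c=2$ for $\alpha=0$, and $\underline c=2\sqrt{d(d+2)}$ for $\alpha=1$. As $d\to\infty$,*
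$$\underline c\sim\frac2{\alpha!}\Big(\sum_{j=0}^\alpha(2j+1)P_j(0)^2\Big)^{1/2}d^\alpha.$$

*(b) There is a constant $K_\alpha$, independent of $d$, such that*
$$(1+4^\alpha\underline c^2)^{-1/2}\,\Omega^{\rm eq}\le\Omega_d\le K_\alpha\,\Omega^{\rm eq}.$$

*(c) For every $\gamma>0$, any two equivalence constants between $\Omega_d$ and $(S_0^2+\gamma^2\|\cdot\|_\rho^2)^{1/2}$ have a ratio of at least $\underline c/\Omega_1(1)$.*

Thus the upper constant in Eq. (1) can be made independent of $d$. For $\alpha\ge1$, however, no choice of the weight $\gamma$ gives a dimension-free equivalence, so the change of norm in Proposition 4 is necessary.

## 6 Leverage scores in all dimensions

Let $\varphi_{w,b}(x)=(w^\top x+b)_+^\alpha$, and let $\Sigma=\mathbb E[\varphi_{w,b}\otimes\varphi_{w,b}]$ act on $L_2(\rho)$. For $\lambda>0$, the leverage score is
$$L_\lambda(b)=\langle\varphi_{w,b},(\Sigma+\lambda)^{-1}\varphi_{w,b}\rangle_\rho=\min_f\ \Omega_d(f)^2+\frac1\lambda\|\varphi_{w,b}-f\|_\rho^2.\tag{10}$$
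The second equality is the usual identity for ridge regression. By symmetry, the score does not depend on $w$. Its mean over $b$ is the number of degrees of freedom, ${\rm df}(\lambda)={\rm tr}\,\Sigma(\Sigma+\lambda)^{-1}$.

Let $v_d={\rm vol}(\mathbb B)$, with $v_0=1$. Let $K=46\,(20(\alpha+3)^2)^{\alpha+1}$ be the ratio of the two constants in Proposition 4.

**Proposition 8 (Leverage scores).**

*(a) For all real $\alpha>-1/2$, all $d\ge1$ and all $\lambda>0$,*
$$\sup_{|b|\le1}L_\lambda(b)\le6\cdot4^\alpha K^2\,\sqrt d\;{\rm df}(\lambda).$$

*(b) For $\alpha\in\mathbb N$,*
$$\lim_{\lambda\to0}\,(av_d\lambda)^{\frac d{2s}}L_\lambda(b)=\frac{a\,\alpha!^2\,v_{d-1}}{2s\sin\frac{\pi d}{2s}}\,(1-b^2)^{\frac{d-1}2}.$$
*The convergence is uniform on $[-1,1]$ if $d\ge2$, and locally uniform on $(-1,1)$ if $d=1$.*

**Proof of (a).** Take $w$ to be the first coordinate vector, and write $x=(x_1,x')$. Let $\mu^2=1-\frac1{2d}$ and $|c|\le\frac1{2\sqrt d}$, and consider the affine contraction $\Phi(x)=(x_1/2+c,\ \mu x')$. It maps $\mathbb B$ into itself, since
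$$\|\Phi(x)\|_2^2\le\tfrac12x_1^2+2c^2+\mu^2\|x'\|_2^2\le\mu^2+2c^2\le1.$$
Its Jacobian is $\mu^{d-1}/2\ge1/3$, by Bernoulli's inequality. Hence $\|f\circ\Phi\|_\rho^2\le3\|f\|_\rho^2$.

The same change of variables in the Fourier domain gives $S(f\circ\Phi)^2\le3S(f)^2$, because the weight defining $S$ increases with $\|\omega\|_2$. By Proposition 4, $\Omega_d(f\circ\Phi)^2\le3K^2\Omega_d(f)^2$.

Finally, $\varphi_{w,b}=2^\alpha\varphi_{w,b/2-c}\circ\Phi$, and $b/2-c\in[-1,1]$. Eq. (10) therefore gives $L_\lambda(b)\le3\cdot4^\alpha K^2L_\lambda(b/2-c)$. We conclude by averaging over $c$, which ranges over an interval of length $d^{-1/2}$, and using $\int_{-1}^1L_\lambda=2\,{\rm df}(\lambda)$. ∎

Part (b) is proved in Appendix D. For $d=1$ and $\alpha=0$, it recovers the value $1/(2\sqrt\lambda)$ of [4]. For $d\ge2$, it gives
$$\lim_{\lambda\to0}\frac{\sup_bL_\lambda(b)}{{\rm df}(\lambda)}=\frac{2v_{d-1}}{v_d},$$
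which is equivalent to $\sqrt{2d/\pi}$ for large $d$. The factor $\sqrt d$ in (a) is thus optimal for every integer $\alpha$.

**Number of random features.** Put $L=\sup_bL_\lambda(b)$. By [18, Prop. 1], if at least $5L\log(16L/\delta)$ neurons are drawn independently, then with probability $1-\delta$, every $f$ with $\Omega_d(f)\le1$ is within squared $L_2(\rho)$-distance $4\lambda$ of their span. Up to a logarithm and a factor depending only on $\alpha$, it therefore suffices to draw $\sqrt d\,{\rm df}(\lambda)$ neurons. By Proposition 4, the same holds for the unit ball of the Matérn norm $S$.

**Comparison with Fourier features.** An unweighted feature $\varphi=\cos(\omega^\top\cdot+\,b)$ tends weakly to zero as $\|\omega\|_2\to\infty$, while $\|\varphi\|_\rho^2\to1/2$. Its leverage score is at least $\|\varphi\|_\rho^4/\langle\varphi,(\Sigma+\lambda)\varphi\rangle_\rho$, which tends to $1/(2\lambda)$ since $\Sigma$ is compact. For $\alpha\in\mathbb N$, the scores of neurons grow only as $\lambda^{-d/(d+1+2\alpha)}$. The advantage found in [4] thus holds in every dimension.

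## 7 Conclusion

We have shown that an infinitely wide network with activation $u_+^\alpha$ regularizes like a Matérn kernel at length scale $\sqrt d$, uniformly in the dimension, and we have computed its norm exactly for integer $\alpha$. We did not optimize the dependence of the constants on $\alpha$; by Proposition 1, doing so is a problem on the interval. We leave open the exact norm and the leverage asymptotics for non-integer $\alpha$.

## Appendix A. Proof of Proposition 3

Write $\|G\|_\beta^2=\frac1{2\pi}\int(1+\tau^2)^\beta|\hat G|^2$, and set
$$T(g)=\frac{\sqrt2}{\Gamma(\beta)}\inf\{\|G\|_\beta:\ G|_{[-1,1]}=g\}.$$
Since $3e^2<23$, it is enough to prove that
$$\Omega_1\le2(\alpha+3)^\beta\,T,\qquad T\le e^22^\beta\,\Omega_1,\qquad T\le T_{\beta/s}\le3\,(10(\alpha+3))^\beta\,T.\tag{11}$$

**Two multipliers.** Let $n=\lceil\beta\rceil$, and let $\chi$ be the distribution function of a sum of $n$ independent uniform variables on $[-1/n,1/n]$. Then $\chi=0$ on $(-\infty,-1]$ and $\chi(t)+\chi(-t)=1$. The derivative of each uniform density is a measure of total variation $n$, so $\|\chi^{(j)}\|_\infty\le n^j$ for $j\le n$. The identity
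$$(1+\partial)^n(\chi G)=\sum_{j=0}^n\binom nj\chi^{(j)}\,(1+\partial)^{n-j}G$$
gives $\|\chi G\|_n\le(1+n)^n\|G\|_n$. Interpolating with $\|\chi G\|_0\le\|G\|_0$, we get
$$\|\chi G\|_\beta\le(1+n)^\beta\|G\|_\beta\le(\alpha+3)^\beta\|G\|_\beta.$$

Let $\psi$ be the $8$-periodic function equal to $2\chi(2-|t|)-1$ on $[-4,4]$. The same argument gives $\|\psi G\|_\beta\le2(\alpha+3)^\beta\|G\|_\beta$. We have $\psi=1$ on $[-1,1]$. Since $\psi(4-t)=-\psi(t)$, the mean of $\psi$ is zero, and its frequencies are nonzero multiples of $\pi/4$.

**Laplace transforms.** Let $J$ be convolution with $t_+^\alpha e^{-t}/\Gamma(\beta)$. For functions supported in $[-1,\infty)$, the operators $I$ and $J$ multiply the Laplace transform on ${\rm Re}\,z>0$ by $z^{-\beta}$ and $(1+z)^{-\beta}$, respectively. By the Paley–Wiener theorem, $J$ is an isometry from $L_2(-1,\infty)$ onto the functions of $H^\beta(\mathbb R)$ that vanish on $(-\infty,-1]$.

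**First inequality.** Let $G$ extend $g$. We have $\chi G=Jh$ with $\|h\|=\|\chi G\|_\beta$. The function $(z/(1+z))^\beta$ is analytic and bounded by $1$ on ${\rm Re}\,z>0$. Hence $\chi G=Ih_+$ with $\|h_+\|\le\|h\|\le(\alpha+3)^\beta\|G\|_\beta$.

In the same way, $\chi(t)G(-t)=Ih_-(t)$, with the same bound on $h_-$. The restrictions of $h_\pm$ to $[-1,1]$ are feasible in Eq. (6), which gives $\Omega_1\le2(\alpha+3)^\beta T$.

**Second inequality.** Let $h\in L_2(-1,1)$. The function $((1+z)/z)^\beta$ is bounded by $2^\beta$ on ${\rm Re}\,z\ge1$. Hence $Ih=J\tilde h$, where $\tilde h$ is supported in $[-1,\infty)$ and $\|e^{-t}\tilde h\|\le2^\beta\|e^{-t}h\|$.

Truncating $\tilde h$ to $[-1,1]$ does not change $J\tilde h$ on that interval. So $Ih|_{[-1,1]}$ has an extension with $\|\cdot\|_\beta$-norm at most $e^22^\beta\|h\|$. Applying this to $h_\pm$ in Eq. (6), and using $\|h_+\|+\|h_-\|\le\sqrt2(\|h_+\|^2+\|h_-\|^2)^{1/2}$, gives $T\le e^22^\beta\Omega_1$.

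**Remaining inequalities.** Since $s\ge\beta$,
$$(1+\tau^2)^\beta\le V_{\beta/s}(\tau)\le|\tau|^{2\beta}e^{\beta/\tau^2}.$$
The left inequality gives $T\le T_{\beta/s}$. The right one gives $V_{\beta/s}(\tau)\le100^\beta(1+\tau^2)^\beta$ for $|\tau|\ge\pi/8$, because $e^x/(1+x)<100$ for $0\le x\le64/\pi^2$.

Split an extension of $g$ as $G=G_{\rm low}+G_{\rm high}$, by cutting its spectrum at $|\tau|=\pi/8$. Then $\tilde G=\psi G_{\rm low}+G_{\rm high}$ also extends $g$, and its spectrum lies in $\{|\tau|\ge\pi/8\}$. Moreover, $\|\tilde G\|_\beta\le3(\alpha+3)^\beta\|G\|_\beta$. This completes the proof of Eq. (11). ∎

## Appendix B. Proof of Proposition 5

We evaluate each minimum in Eq. (3). Fix $\ell$, and let $E=\{\ell-m-2,\ \ell-m-4,\dots\}\cap\mathbb N$. This set is empty when $\ell\le\alpha$.

**Distance to a span of monomials.** For $e\in\mathbb N$, define an operator on polynomials by $M_e\,r^q=\frac{q-e}{q+e+1}r^q$. We have
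$$\frac{(q-e)(q'-e)}{(q+e+1)(q'+e+1)(q+q'+1)}=\frac1{q+q'+1}-\frac{2e+1}{(q+e+1)(q'+e+1)}.$$
Hence, in $L_2(0,1)$,
$$\|M_eh\|^2=\|h\|^2-(2e+1)\langle h,r^e\rangle^2=\min_c\|h-cr^e\|^2.$$
Each $M_{e'}$ with $e'\ne e$ maps $r^e$ to a nonzero multiple of itself. By induction on the number of factors, $M=\prod_{e\in E}M_e$ therefore extends to $L_2(0,1)$ and satisfies
$$\|Mh\|={\rm dist}\big(h,\ {\rm span}\{r^e:e\in E\}\big).\tag{12}$$
By Eq. (12), the range of $M$ is closed. It contains all monomials of large degree, so $M$ is onto.

**The key identity.** We claim that, for $g\in H^{\alpha+1}(-1,1)$ with the parity of $\ell$,
$$U_\ell A_\ell\,g=Mg^{(m)}\quad\text{on }(0,1).\tag{13}$$
Both sides are continuous in $g$ with values in distributions, so it suffices to check monomials. Both sides vanish on monomials of degree less than $\ell$.

For $g=t^{\ell+2n}$, put $j=\ell-m$ and $q=2n+j$. Eq. (4) and the rule $D^\nu z^{c-1}=\frac{\Gamma(c)}{\Gamma(c-\nu)}z^{c-\nu-1}$ give
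$$U_\ell A_\ell\,g=B_j(q)\,g^{(m)},\qquad B_j(q)=\frac{\sqrt\pi\,q!}{2^q\,\big(\frac{q-j}2\big)!\ \Gamma\big(\frac{q+j+1}2\big)}.$$
The duplication formula gives $B_0(q)=1$ for even $q$ and $B_1(q)=1$ for odd $q$. Moreover, $B_{j+2}(q)/B_j(q)=\frac{q-j}{q+j+1}$. Thus $B_{\ell-m}(q)=\prod_{e\in E}\frac{q-e}{q+e+1}$, which proves Eq. (13).

**Computing the minima.** By Eqs. (12) and (13), if $g$ has the parity of $\ell$ and $A_\ell\,g=0$, then $g$ is a polynomial of degree less than $\ell$. Let $f$ be in the RKHS, and write $f_Y=A_\ell\,g$ with $g$ of the parity of $\ell$. The corresponding term of Eq. (3) is then
$$\min_{\deg p<\ell}\Omega_1(g-p)^2.$$

If $\ell>\alpha$, Eq. (7) and parity show that this equals
$$\frac4{\alpha!^2}\,{\rm dist}_{L_2(0,1)}\big(g^{(\alpha+1)},\ {\rm span}\{r^e:e\in E\}\big)^2=\frac4{\alpha!^2}\int_0^1u_Y^2.$$

If $\ell\le\alpha$, Eq. (13) says that $u_Y$ is the even function $g^{(\ell)}$. A density $\eta(w,b)$ represents $g$ up to a polynomial of degree less than $\ell$ if and only if $\frac{\alpha!}{(\alpha-\ell)!}w^\ell\eta(w,b)$ represents $g^{(\ell)}$ with the activation of exponent $\alpha-\ell$. The minimum is therefore $\frac{(\alpha-\ell)!^2}{\alpha!^2}$ times the squared norm of $u_Y$ for that exponent.

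We evaluate this norm with Proposition 2. Since $u_Y$ is even, the two endpoints contribute equally to $\theta_j$ when $\alpha-\ell-j$ is even, and cancel otherwise. Using $P_j^{(i)}(1)=\frac{(j+i)!}{2^ii!(j-i)!}$ and summing over $Y$ gives Eq. (8). It also shows that the stated conditions are necessary.

**Sufficiency.** Let $f\in C^\alpha(\mathbb B)$ satisfy the conditions. For each $Y$, there is $g_Y\in H^{\alpha+1}(-1,1)$, with the parity of $\ell$, such that $U_\ell A_\ell\,g_Y=u_Y$. This follows from Eq. (13), by integration if $\ell\le\alpha$, and by surjectivity of $M$ otherwise. Choose each $g_Y$ of minimal norm.

By the computation above, $\sum_Y\Omega_1(g_Y)^2<\infty$. Hence $F=\mathcal A(\sum_YY g_Y)$ belongs to the RKHS, and in particular to $C^\alpha(\mathbb B)$.

The function $\phi=(f-F)_Y$ satisfies $U_\ell\phi=0$. The integrable solutions of $D^\nu y=0$ are spanned by $z^{\nu-i}$ for $1\le i\le\lceil\nu\rceil$. Thus $\phi$ is a combination of powers $r^{2m+1-\ell-2i}$ with $i\ge1$, whose exponents are all at most $m-1$.

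On the other hand, $Y$ is orthogonal to polynomials of degree at most $m-1$, and $m-1\le\alpha$. Taylor's formula at the origin gives $\phi(r)=o(r^{m-1})$; for $m=0$, this holds because $\phi$ is bounded. Therefore $\phi=0$ for every $Y$, and $f=F$. ∎

## Appendix C. Proofs for the spline seminorm

### C.1 Proof of Proposition 6

The frequency splitting of Appendix A shows that $T_\varepsilon$ is equivalent to $T$ for every $\varepsilon>0$. We claim that
$$T_\varepsilon(g)^2\ \downarrow\ \frac2{\alpha!^2}\|g^{(\alpha+1)}\|^2\qquad\text{as }\varepsilon\downarrow0.$$
The lower bound follows from $V_\varepsilon(\tau)\ge|\tau|^{2\beta}$.

For the upper bound, extend $g$ by its Taylor polynomials of degree $\alpha$ at $\pm1$, and multiply by a smooth cutoff at a large scale $R$. The resulting function $G$ satisfies $\int_{\mathbb R}(G^{(\alpha+1)})^2=\|g^{(\alpha+1)}\|^2+O(1/R)$. Next, replace the part $G_\delta$ of $G$ with spectrum in $[-\delta,\delta]$ by $\psi G_\delta$. This leaves $G$ unchanged on $[-1,1]$, and changes it by $o(1)$ in $H^\beta(\mathbb R)$ as $\delta\to0$. The new extension has its spectrum bounded away from zero, where $V_\varepsilon(\tau)/|\tau|^{2\beta}\to1$ uniformly. This proves the claim.

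We have $S_0=\inf_{\varepsilon>0}S_\varepsilon$. Using Eq. (2), exchanging the two infima and applying dominated convergence, we obtain
$$S_0(f)^2=\frac2{\alpha!^2}\inf_{\mathcal Ag=f}\mathbb E_w\|g_w^{(\alpha+1)}\|^2.\tag{14}$$
By Eq. (4), $\mathcal A$ maps families of polynomials of degree at most $\alpha$ onto $\Pi_\alpha$. Together with Eqs. (2) and (7), this shows that Eq. (14) equals $\min_{p\in\Pi_\alpha}\Omega_d(f-p)^2$.

Finally, the first sum in Eq. (8) vanishes on $\Pi_\alpha$, by Eq. (13). The $\dim\Pi_\alpha$ boundary forms are therefore linearly independent on $\Pi_\alpha$, and they can all be cancelled by subtracting a polynomial. This gives the second equality. ∎

### C.2 Proof of Proposition 7

**(a)** We use the following known formula [19, 20]: the reproducing kernel of $\Pi_\alpha\subset L_2(\rho)$ is $\sum_{n=0}^\alpha\mathbb E_w[e_n(w^\top x)e_n(w^\top y)]$. This is the average over directions of the kernel $\sum_{n\le\alpha}e_n(t)e_n(t')$, whose RKHS has orthonormal basis $e_0,\dots,e_\alpha$. By Proposition 1,
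$$\underline c=\max_{\|c\|_2=1}\Omega_1\Big(\sum_nc_ne_n\Big).$$
Proposition 2 then gives the matrix and the two special cases.

The coefficients of $e_n-d^nt^n/n!$ are $O(d^{n-1})$, so $\underline c/d^\alpha\to\Omega_1(t^\alpha)/\alpha!$. For $g\in\Pi_\alpha$, the derivative of $\sum_i(-1)^iP_j^{(i)}g^{(\alpha-i)}$ telescopes to zero. Evaluating this constant at $0$ gives $\theta_j(t^\alpha)=2\,\alpha!\,P_j(0)$, which yields the asymptotic formula.

**(b)** The lower bound follows from $S_0\le\Omega_d$ and $k_d(x,x)\le4^\alpha$.

For the upper bound, let $Q$ be the orthogonal projector onto $\Pi_\alpha$ in $L_2(\rho)$. Let $Q_1$ be its analogue on $[-1,1]$ for the weight $(1-t^2)^{(d-1)/2}$, which is proportional to the density of $w^\top x$ under $\rho$. For fixed $w$, the conditional expectation of an element of $\Pi_\alpha$ given $w^\top x$ is a polynomial of degree at most $\alpha$ in $w^\top x$. Hence $Q\mathcal Ag=\mathcal A(Q_1g)$.

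The function $g_w-Q_1g_w$ is orthogonal to $\Pi_\alpha$, so it has at least $\alpha+1$ zeros. By Rolle's theorem, each of its derivatives of order $i\le\alpha$ has a zero, and is thus bounded by $2^{\alpha-i+1/2}\|g_w^{(\alpha+1)}\|$. By Proposition 2, $\Omega_1(g_w-Q_1g_w)$ is at most $\|g_w^{(\alpha+1)}\|$ times a constant depending only on $\alpha$.

Eqs. (2) and (14) now give $\Omega_d(f-Qf)\le K'_\alpha S_0(f)$, with $K'_\alpha$ independent of $d$. Since $\Omega_d(Qf)\le\underline c\,\|f\|_\rho$, we may take $K_\alpha=(1+K_\alpha'^2)^{1/2}$.

**(c)** The ratio $(S_0^2+\gamma^2\|\cdot\|_\rho^2)^{1/2}/\Omega_d$ equals $\gamma/\underline c$ at a polynomial attaining $\underline c$, and $\gamma/\Omega_d(1)$ at the constant function. The proof of Proposition 1 shows that $\Omega_d(1)=\Omega_1(1)$. ∎

## Appendix D. Asymptotics of leverage scores

We prove Proposition 8(b) by localizing the variational problem in Eq. (10), in the spirit of the analysis of leverage scores of data points in [21].

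Take $w$ to be the first coordinate vector, and write $\sigma(t)=t_+^\alpha$, $\varphi=\varphi_{w,b}$ and $|F|_\nu^2=(2\pi)^{-d}\int\|\omega\|_2^{2\nu}|\hat F|^2$. Set
$$h=(av_d\lambda)^{\frac1{2s}},\qquad W(b)=v_{d-1}(1-b^2)^{\frac{d-1}2},\qquad\mathcal J_*=\frac{\alpha!^2}{2\pi}\int_{\mathbb R}\frac{|\tau|^{d-1}d\tau}{1+|\tau|^{2s}}=\frac{\alpha!^2}{2s\sin\frac{\pi d}{2s}}.$$
Here $W(b)$ is the area of the section $\mathbb B\cap\{x_1=-b\}$, and $\lambda^{-1}\|f\|_\rho^2=ah^{-2s}\int_{\mathbb B}f^2$. We must show that $h^dL_\lambda(b)\to a\mathcal J_*W(b)$.

### D.1 Upper bound

Let $r$ be a compactly supported function such that $U=\sigma-r$ is smooth, and put $\phi=U^{(\alpha+1)}\in C_c^\infty(\mathbb R)$. Let $\zeta\in C_c^\infty(\mathbb R^d)$ satisfy $1_{\mathbb B}\le\zeta\le1$. In Eq. (10), we use the restriction of
$$F(x)=\zeta(x)\,h^\alpha\,U\big((x_1+b)/h\big).$$
All estimates below are uniform in $b$. On bounded sets, the $i$-th derivative of $h^\alpha U(\cdot/h)$ is $O(1)$ for $i\le\alpha$, and $O(h^{\alpha-i})$ for $i>\alpha$. In particular, $\|F\|_\rho=O(1)$.

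Put $\nu=\frac{d-1}2$. Then $|F|_s^2$ is the sum of $|\cdot|_\nu^2$ over all ordered partial derivatives of $F$ of order $\alpha+1$. The terms in which $\zeta$ is differentiated are $O(h^{-n})$ in $H^n$ for every $n\in\mathbb N$. By interpolation, they are $O(h^{-\nu})=o(h^{-d/2})$ in $H^\nu$.

The only other term is $h^{-1}\zeta(x)\phi((x_1+b)/h)$. With $\Psi_h(y,x')=\zeta(hy-b,x')\phi(y)$, its squared seminorm is
$$\frac{h^{-d}}{(2\pi)^d}\int(\tau^2+h^2\|\omega'\|_2^2)^\nu\,|\hat\Psi_h(\tau,\omega')|^2\,d\tau\,d\omega'.$$
We have $\Psi_h\to\Psi_0$ in every Sobolev norm. With $W_\zeta(b)=\int\zeta(-b,x')^2dx'$, it follows that
$$h^d|F|_s^2\to W_\zeta(b)\,\frac1{2\pi}\int|\tau|^{d-1}|\hat\phi|^2.$$
Since $1_{\mathbb B}\le\zeta^2$, we also have $h^{d-2s}\int_{\mathbb B}(\varphi-F)^2\le W_\zeta(b)\int r^2+o(1)$. By Eq. (9), for every $\delta>0$,
$$h^dL_\lambda(b)\le(1+\delta)\,a\,W_\zeta(b)\,\mathcal J(r)+o(1),\qquad\mathcal J(r)=\frac1{2\pi}\int\Big(|\tau|^{d-1}\big|\alpha!-(i\tau)^{\alpha+1}\hat r\big|^2+|\hat r|^2\Big)d\tau.$$
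Completing the square gives
$$\mathcal J(r)=\mathcal J_*+\frac1{2\pi}\int(1+|\tau|^{2s})\,|\hat r-\hat r_*|^2d\tau,\qquad\hat r_*(\tau)=\frac{\alpha!\,|\tau|^{d-1}(-i\tau)^{\alpha+1}}{1+|\tau|^{2s}}.$$
Since $\mathcal J(r)$ is finite, $r-r_*\in H^s(\mathbb R)$. Any element of $C_c^\infty(\mathbb R)$ may be added to $r$, so $\inf_r\mathcal J(r)=\mathcal J_*$ by density. Finally, $W_\zeta\to W$ uniformly on $[-1,1]$ as the support of $\zeta$ shrinks to $\mathbb B$. This proves the upper bound, uniformly in $b$.

### D.2 Lower bound

Let $|b|<1$. Let $\eta(x')$ be smooth and compactly supported in the open section $\{\|x'\|_2^2<1-b^2\}$, with $\eta=1$ if $d=1$. Fix an integer $n\ge s$, and let $\xi$ be the $n$-th derivative of a function in $C_c^\infty(\mathbb R)$. For small $h$, the function $u(x)=\eta(x')\,\xi((x_1+b)/h)$ is supported in $\mathbb B$.

For any $F\in H^s(\mathbb R^d)$, writing $\varphi=F+(\varphi-F)$ and applying the Cauchy–Schwarz inequality gives
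$$\Big(\int u\varphi\Big)^2\le\big(|u|_{-s}^2+h^{2s}|u|_0^2\big)\Big(|F|_s^2+h^{-2s}\int_{\mathbb B}(\varphi-F)^2\Big).$$
Since $S_0\le\Omega_d$, the infimum of the second factor over $F$ is at most $L_\lambda(b)/a$. In the first factor, we use $\|\omega\|_2^{-2s}\le|\omega_1|^{-2s}$. As $\int u\varphi=h^{\alpha+1}\int\eta\int\xi\sigma$, we obtain
$$h^dL_\lambda(b)\ge a\cdot\frac{(\int\eta)^2}{\int\eta^2}\cdot\frac{(\int\xi\sigma)^2}{\frac1{2\pi}\int(1+|\tau|^{-2s})|\hat\xi|^2}.$$
The supremum of the first fraction over $\eta$ is $W(b)$.

For the second fraction, integration by parts gives $\int\xi\sigma=\frac{\alpha!}{2\pi}\int(-i\tau)^{-\alpha-1}\hat\xi\,d\tau$. The admissible functions $\xi$ are dense for the norm in the denominator, because taking $n$ derivatives maps $H^n(\mathbb R)$ continuously into that space with dense range. The supremum over $\xi$ is therefore
$$\frac{\alpha!^2}{2\pi}\int\frac{|\tau|^{-2\alpha-2}}{1+|\tau|^{-2s}}\,d\tau=\mathcal J_*.$$

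Taking for $\eta$ dilations of a fixed function makes this lower bound uniform on compact subsets of $(-1,1)$. If $d\ge2$, then $W$ is continuous and vanishes at $\pm1$, while $L_\lambda\ge0$. The bound is then uniform on $[-1,1]$. ∎
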